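\documentclass[envcountsect,envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ST}{\ensuremath{\mathrm{ST}_k(s)}}
\newcommand{\code}{\mathrm{code}}

\begin{document}

\title{Pass Bounds for Decoding the Schindler Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Schindler Transform sorts the characters of a string by their contexts of length $k$. We ask how many passes over the transform it takes to read one specified character of the original string. Let the string have length $n$ and constant alphabet size $\sigma$, and let $k\le\log n$ exceed a suitable constant. With $M$ bits of memory, where $(\sigma^k\log n)^3\le M\le n^{\delta/k}$ for a small constant $\delta>0$, we show that the answer in the Multipass and W-Streams models is $\sigma^k\log n/\log M$, up to a factor of $O(k^2)$. For any constant $c<1$, we show that even with $O(n^c)$ bits the number of passes grows exponentially with $k$, at least until it reaches order $\log n/\log\log n$. We also invert the whole transform in the StreamSort and Read-Write models, with logarithmic memory and polylogarithmically many passes, when $k=O(\log\log n)$.
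\end{abstract}

\section{Introduction}\label{sec:intro}

The Schindler Transform~\cite{Sch97} (ST) is a cheaper relative of the Burrows-Wheeler Transform (BWT). It compares only $k$ characters of context and leaves ties in text order. This suits sequential access: given a string $s$, we can find any one character of \ST\ with a pass that counts the contexts and a second pass that picks out the right occurrence. The opposite direction is much less clear. We study it in four models:
\begin{description}
\item[1. Multipass~\cite{MP80}:] A read-only tape is scanned repeatedly from left to right.
\item[2. W-Streams~\cite{Ruh03}:] Each scan also writes the tape for the next one, which may be longer by a constant factor.
\item[3. StreamSort~\cite{ADRR04,Ruh03}:] In addition, the records on the tape can be sorted for the price of $O(1)$ scans.
\item[4. Read-Write~\cite{GS05}:] A constant number of tapes can be scanned and rewritten side by side.
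\end{description}

The ST was used in~\cite{Bou07} to compress in the StreamSort model, and its inversion in the last two models was left open there. Later work on read/write streams~\cite{Gag12} deals with the BWT. With random access, the ST can be inverted in linear time~\cite{NZC11} and searched with the help of auxiliary structures~\cite{PNCP11}, and local decoding has been studied for the BWT~\cite{SW18}. In this paper we ask a more basic question: given \ST\ on a tape and an index $i$, how many passes does it take to learn $s_i$? One might expect a few passes to suffice once the memory can hold many samples from every context. We show that, over a wide range of memory sizes, the passes must be about as numerous as the contexts.

Decoding the ST means following a walk in which each vertex has a prescribed order of exits~\cite{Kuf09}, so the closest techniques come from the ARRIVAL problem~\cite{DGKMW17}. That problem reduces to finding a fixed point of an $\ell_1$-contraction~\cite{Has25}, for which a number of queries quadratic in the dimension and logarithmic in the precision suffices~\cite{HLSW25}. Fan and Kim~\cite{FK26} recently solved it in polynomial time, for periodic exit orders that are given explicitly. Our upper bound combines an integer version of their key lemma with Clarkson's reweighting~\cite{Cla95}, as adapted to streams in~\cite{AKZ19}. Our main contribution is the lower bound. Bounds of order $\log n/\log M$ passes are familiar from selection and related problems~\cite{AKZ19,GM08,MP80}, but we know of no earlier pass lower bound for these walks that grows with the number of vertices when the memory is much larger than the graph.

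Section~\ref{sec:prelims} fixes notation. In Section~\ref{sec:multi} we decode a character with $O(\sigma^k\log n/\log M)$ passes when $(\sigma^k\log n)^3\le M\le n$. In Section~\ref{sec:two} we make a walk on a small graph chase pointers through large tables. In Section~\ref{sec:ws} we hide this walk in an ST and prove two lower bounds, for $k\le\log n$ above a constant. The first matches the upper bound to within $O(k^2)$ when $M\le n^{\delta/k}$. The second says that, for any fixed integer $\ell\ge1$ and constant $c<1/\ell$, decoding with $O(n^c)$ bits takes
\[
\Omega\left(\min\left\{(\sigma^k/k^2)^{\ell/(\ell+2)},\ (\log n/\log\log n)^{\ell}\right\}\right)
\]
passes. Both are unconditional and hold for randomized W-Streams algorithms. In Section~\ref{sec:sort} we answer the question from~\cite{Bou07} for $k=O(\log\log n)$.

\section{Preliminaries}\label{sec:prelims}

Let $s=s_1\cdots s_n$ be a string over $\{0,\ldots,\sigma-1\}$. We assume that $\sigma\ge2$ is constant, $n$ is sufficiently large and $1\le k\le\log n$. Logarithms are binary, and constants may depend on $\sigma$. We write $M$ for the number of bits of memory and put $\lambda=\log n/\log M$.

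Put $s_i=\#$ for $i\le0$ and for $i=n+1$, where $\#$ precedes every other character. The \emph{context} of position $i$ is $s_{i-1}\cdots s_{i-k}$, and \ST\ is the result of stably sorting $s_1,\ldots,s_{n+1}$ by context. To \emph{decode a character} is to report $s_i$ after the last pass, given $n$, $k$ and $i$ in advance and \ST\ on the tape. Randomized algorithms may err with probability $1/3$.

A \emph{network} is a directed multigraph with a start vertex $o$ and, at each vertex, a list of \emph{cards}, each naming an arc that leaves that vertex. Its \emph{walk} begins at $o$ and repeatedly uses up the first remaining card of the current vertex, moving along the arc named. It stops when there is no such card. The \emph{state} of the walk records how many cards have been used at each vertex.

The ST is a network with at most $\sigma^k+k$ vertices, one for each context that occurs. The list of a context $w$ is its interval in \ST. A card $a\ne\#$ in this list leads to the first $k$ characters of $aw$, and the card $\#$ leads to $o=\#^k$. Because the sort is stable, the walk spells $s_1\cdots s_{n+1}$.

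Suppose a vector $x$ selects a prefix of length $x_v$ from the list of each vertex $v$. Let $\mathrm{in}_x(v)$ be the number of selected cards that lead to $v$. If $x_v>0$, call the $x_v$th card of $v$ its \emph{last card}. We say $x$ is \emph{balanced with end $q$} if
\[
\mathrm{in}_x(v)+[v=o]=x_v+[v=q]\qquad\text{for all }v.
\]
Part (a) of the next lemma is the switching-flow argument of~\cite{DGKMW17}, and part (b) is the last-exit argument of~\cite{AB51}.

\begin{lemma}\label{lem:walk}
(a) If $x$ is balanced with end $q$, then the walk reaches $q$ using only selected cards. (b) The walk is at some time at $q$ in state $x$ if and only if $x$ is balanced with end $q$ and following last cards leads to $q$ from every $v$ with $x_v>0$.
\end{lemma}

\begin{proof}
Let $x$ be balanced with end $q$. Interrupt the walk when it first stands at a vertex $v$ with no selected card left, and let $y\le x$ be its state. It has visited $v$ exactly $x_v+1$ times, so $\mathrm{in}_x(v)+[v=o]>x_v$ and $v=q$. This proves (a).

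Subtracting the equations for $y$ from those for $x$ shows that equally many unused selected cards enter and leave each vertex. If $y_u<x_u$, then the last card of $u$ is unused, so the vertex it leads to also has an unused selected card. Since $y_q=x_q$, the condition on last cards forces $y=x$. Conversely, every state is balanced with the current vertex $q$ as its end, and the last card of a vertex $u\ne q$ leads either to $q$ or to a vertex that was left more recently than $u$. \qed
\end{proof}

Write $[N]=\{0,\ldots,N-1\}$. In \emph{pointer chasing}, Alice has $f_A:[N]\to[N]$ and Bob has $f_B:[N]\to[N]$. For even $R$, let $F_R=(f_B\circ f_A)^{R/2}$. Nisan and Wigderson~\cite{NW93} proved that, for a fixed function $\chi:[N]\to\{0,1\}$, any randomized protocol that computes $\chi(F_R(0))$ with error at most $1/3$ and at most $R-2$ messages must send
\begin{equation}\label{eq:nw}
\Omega(N/R^2)-O(R\log N)
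\end{equation}
bits. We also use the Local Lemma~\cite{EL75}: if each of finitely many events has probability at most $p$ and is mutually independent of all but $D\ge1$ of the others, and $4pD\le1$, then with positive probability none occurs.

\section{The Multipass model}\label{sec:multi}

In one pass we can learn how often each character occurs in each of many blocks of \ST, but not the order inside the blocks. We will guess that order and see where the walk ends. The next lemma, an integer counterpart of~\cite[Lemma 3.1]{FK26}, says that even a wrong guess points to a block that matters.

Partition each list of a network into blocks of consecutive cards, and form a second network by permuting the cards within each block. Suppose the first walk lasts at least $i$ steps, and let $x$ be its state after $i$ steps. Let $x'$ be the state of the second walk after $i$ steps, or when it stops if that is sooner. Call a block of $v$'s list \emph{suspect} if it has more than one card and contains position $x'_v$.

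\begin{lemma}\label{lem:suspect}
If no block is suspect, then $x'=x$ and the walks are at the same vertex. Otherwise, for some $v$, position $x_v$ lies in a suspect block of $v$'s list.
\end{lemma}

\begin{proof}
Assume no position $x_v$ lies in a suspect block. It suffices to show that $x=x'$ and that their ends agree, since then no block can be suspect.

If $x_v=x'_v$, then this position is 0 or forms a block by itself, so the two prefixes at $v$ have the same multiset of cards and the same last card. If $x_v\ne x'_v$, then there is a block boundary $z$ with $\min(x_v,x'_v)\le z<\max(x_v,x'_v)$. The first $z$ cards form the same multiset in both networks. We can therefore reorder the longer prefix, keeping its last card in place, so that it begins with the shorter one.

Using these prefixes as lists gives a third network, in which $x$ and $x'$ select the same multisets and last cards as they did in their own networks. By Lemma~\ref{lem:walk}(b), both are states of the third walk, with the same ends as before. If the second walk had stopped before step $i$, then it would have exhausted the entire list of its final vertex, and the third walk would stop there too, before reaching $x$. Hence both are the state after $i$ steps. \qed
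\end{proof}

A \emph{rank query} asks how often each character occurs in a given prefix of \ST. Put $m=\sigma^k+k$.

\begin{lemma}\label{lem:rank}
Suppose $m\le n$, and let $K$ be an integer with $8\le K\le n$. We can find the state and current vertex of the ST's walk after $i$ steps with $O(m\log n/\log K)$ rounds of $O(m^2K)$ rank queries each. This takes $O(m^2(K+\log n)\log n)$ bits of memory and time polynomial in $m$, $K$ and $\log n$.
\end{lemma}

\begin{proof}
We first locate the lists. If $|w|<k$ and $a\ne\#$, then the number of positions whose contexts begin with $aw$ is the number of copies of $a$ in the interval of contexts beginning with $w$. Exactly one position has a context beginning with $\#$. Thus $k$ rounds give all the intervals.

Give every card weight 1. In each further round, let $W$ be the total weight and $\theta=W/(Km^2)$. Cut each list greedily into maximal blocks of weight at most $\theta$, letting any heavier card form a block by itself. Two consecutive blocks of a list weigh more than $\theta$, so there are at most $2Km^2+m$ blocks. Query their boundaries, arrange each block in sorted order, and compute $x'$. If no block is suspect, we are done by Lemma~\ref{lem:suspect}. Otherwise, multiply the weights in all suspect blocks by $K$.

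There are at most $m$ suspect blocks, each of weight at most $\theta$, so $W$ grows by a factor of at most $1+1/m$. By Lemma~\ref{lem:suspect}, one of the at most $m$ last cards of $x$ has its weight multiplied by $K$. After $\tau$ unsuccessful rounds, therefore,
\[
K^{\tau/m}\le W\le(n+1)e^{\tau/m}.
\]
This gives $\tau\le m\ln(n+1)/\ln(K/e)$ and $W\le(n+1)^2$.

The weights are constant on each of $O(m^2\log n)$ intervals, and the sorted blocks consist of $O(m^2K)$ runs, so both fit in memory. As long as no run is exhausted, each vertex always sends the walk along the same arc. Within $m$ steps the walk is then going around a cycle, and we can skip its complete laps by division. Hence $x'$ can be computed in polynomial time. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
In the Multipass model with $M$ bits of memory, where $(\sigma^k\log n)^3\le M\le n$, we can deterministically decode a character in $O(\sigma^k\lambda)$ passes.
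\end{theorem}

\begin{proof}
One pass answers a round of queries. With $K=\lfloor M^{1/4}\rfloor$, Lemma~\ref{lem:rank} uses $O(M^{2/3}M^{1/4})=o(M)$ bits. \qed
\end{proof}

\section{The two-party model}\label{sec:two}

We now divide the lists of a network between Alice and Bob so that its walk computes $F_R(0)$. The graph will be far too small to have a vertex for each pointer value, so a pointer must be represented by how often certain arcs are used. The obstacle is that one extra arrival at a vertex causes only one extra departure. To evaluate an arbitrary function, we must therefore represent its input on a larger scale than its output, and a chain of $R$ such evaluations needs lists of length exponential in $R$. Lemma~\ref{lem:reset} avoids this by resetting the scale.

Fix integers $d\ge1$ and $\rho\ge2$, and let $N=\rho^d$. For $j\in[N]$ with base-$\rho$ digits $j_1,\ldots,j_d$, most significant first, put
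\[
\code(j)=(j_1,\ldots,j_d,\ \rho-j_1,\ldots,\rho-j_d).
\]
Carrying each value along with its complement is the usual double-rail device (see, e.g.,~\cite{CFL14}).

Let $F:[N]\to[N]$ be determined by $f_A$ and $f_B$. A \emph{module} for $F$ is built on a directed multigraph with some \emph{input arcs}, which have no tails, and $2d$ \emph{output arcs}, which have no heads. Every vertex can be reached from an input arc and can reach an output arc. Every vertex $v$ has an owner, Alice or Bob, and an integer $b_v$. None of this depends on $f_A$ or $f_B$. Every vertex also has a list of cards, which depends only on its owner's function. We require that, for all $f_A$, $f_B$ and $j\in[N]$, there be nonnegative integer \emph{flows} $g^j_e$ on the arcs such that:
\begin{enumerate}
\item the flows leaving each vertex are the numbers of cards of each kind in some prefix of its list;
\item the flow into each vertex $v$, minus the flow out of it, is $b_v$;
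\item the output arcs carry $\code(F(j))$;
\item the input arcs carry a vector $I(j)$ that one designated player can compute alone, and whose sum is independent of $j$, $f_A$ and $f_B$.
\end{enumerate}
The module has \emph{capacity} $S\ge\rho$ if no arc is ever named by more than $S$ cards and no entry of $I(j)$ exceeds $S$. It is \emph{light} if $I(j)=2d\rho\cdot\code(j)$.

We will use three observations. First, if finitely many nonnegative integer vectors form a chain under coordinatewise comparison, then there is a list that has each of them as the card counts of a prefix and the largest as its total.

Second, a function $f$ known to one player has a \emph{trivial} module of capacity $\rho$. It has $2d$ vertices, each passing one input arc on to one output arc, and $I(j)=\code(f(j))$.

Third, a module for $F$ can be followed \emph{in series} by a light module for $F'$. In the first module, repeat every card $2d\rho$ times and multiply the flows and the numbers $b_v$ by $2d\rho$. Identifying its output arcs with the input arcs of the second gives a module for $F'\circ F$. In particular, $r$ light modules of capacity $S$ in series have capacity $(2d\rho)^{r-1}S$.

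\begin{lemma}\label{lem:reset}
If $F$ has a module with $A$ arcs and capacity $S$, then it has a light module with $A+O(d^2)$ arcs and capacity $2ANS$.
\end{lemma}

\begin{proof}
We repeat every list of the given module $G$, once for each argument. On argument $j$, a large circulating flow will use up the first $j$ copies. The light input controls this flow through chains of counters, related to those used for ARRIVAL~\cite{DGKMW17,Man21}. The same chains carry the result back and subtract $j$ from it one digit at a time.

Add a vertex $w$ as the tail of all input arcs of $G$. For $1\le a\le2d$, add a vertex $u_a$ as the head of the $a$th output arc, and add an arc $u_a\to w$. The resulting graph is strongly connected and has at most $2A$ arcs. Choose a simple cycle through each arc and send $S$ units around each chosen cycle. This gives a circulation $C$ with $S\le C_e\le2AS$ on every arc. Let $C_a$ be its common value on the two arcs at $u_a$.

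Next add vertices $v_{a,i}$ for $1\le a\le2d$ and $0\le i<d$, and write $v_{a,d}$ for $w$. Finally add vertices $y_i$ and $\bar y_i$ for $1\le i\le d$. The new input arcs bring $2d\rho j_i$ to $y_i$ and $2d\rho(\rho-j_i)$ to $\bar y_i$.

Let $h=\code(F(j))$ and $P_i=\lfloor j/\rho^{d-i}\rfloor$, so that $P_0=0$, $P_d=j$ and $P_i=\rho P_{i-1}+j_i$. The remaining arcs and their flows are as follows, for every $a$:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{arc $e$ of $G$} & jC_e+g^j_e\\
u_a\to w & j(C_a-\rho)\\
u_a\to v_{a,d-1} & \rho j+h_a\\
v_{a,i}\to v_{a,i-1} & \rho P_i+h_a & (0\le i<d)\\
v_{a,i}\to v_{a,i+1} & \rho^2P_i & (0\le i<d)\\
y_i\to v_{a,i} & \rho j_i & (1\le i\le d)\\
\bar y_i\to v_{a,i-1} & \rho(\rho-j_i) & (1\le i\le d).
\end{array}
\]
Here $v_{a,0}\to v_{a,-1}$ means the $a$th new output arc, which carries $h_a$. Conditions 3 and 4 and the reachability requirement hold.

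We check condition 2. The net inflow is unchanged at the vertices of $G$, because $C$ is a circulation, and it is 0 at $u_a$, $y_i$ and $\bar y_i$. For $1\le i\le d$, the two arcs from $v_{a,i-1}$ and $y_i$ bring $\rho^2P_{i-1}+\rho j_i=\rho P_i$ to $v_{a,i}$. For $i=0$ these arcs are absent and $\rho P_0=0$. For $i<d$, the other two arcs into $v_{a,i}$ bring
\[
\rho P_{i+1}+h_a+\rho(\rho-j_{i+1})=\rho^2P_i+h_a+\rho^2,
\]
so its net inflow is $\rho^2$. The flow into $w$ is
\[
2d\rho j+\sum_a j(C_a-\rho)=j\sum_aC_a.
\]
The flow out of $w$ is the same amount plus the sum of the old input vector $I(j)$, which is constant.

For condition 1, pad each list of $G$ at its end until it has exactly $C_e$ cards for each outgoing arc $e$, and repeat it $N$ times. Its owner can do this alone. The required prefix consists of $j$ whole copies followed by the old prefix.

Give $w$ to the player who knows the old $I$. Since $0\le I(j)_e\le C_e$, the vectors $(jC_e+I(j)_e)_e$ leaving $w$ form a chain as $j$ increases.

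All other lists can be fixed in advance. At $v_{a,i}$, take the vectors $(\rho P+\eta,\rho^2P)$ for all $P\in[\rho^i]$ and $0\le\eta\le\rho$. They are nondecreasing in the lexicographic order of $(P,\eta)$, so they form a chain. The same holds for the vectors $(j(C_a-\rho),\rho j+\eta)$ at $u_a$, because $C_a\ge\rho$. The vectors at $y_i$ and $\bar y_i$ have all their entries equal.

Every count is at most $\max(2ANS,\ \rho N,\ 2d\rho^2)=2ANS$. \qed
\end{proof}

Lemma~\ref{lem:reset} will supply the dependence on $\sigma^k$. For the factor $\lambda$, we make a constant number of vertices perform many steps, by storing successive pointers in successive digits of one number. Nested scales of this kind also underlie the lower bounds in~\cite{AKZ19,GM08}.

\begin{lemma}\label{lem:base}
Let $d=1$, so that $\rho=N$. For every even $t\ge2$, the function $F_t$ has a module with 16 arcs and capacity $8(16N)^{t+1}$.
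\end{lemma}

\begin{proof}
Let $B=16N$ and $Z=4B^{t+1}$. For arbitrary $p_0,\ldots,p_t\in[N]$, define
\begin{align*}
X&=\sum_{i\text{ even}}p_iB^{t-i}, &
\alpha(X)&=\sum_{i<t\text{ even}}f_A(p_i)B^{t-i-1}, &
\omega(X)&=p_t,\\
Y&=\sum_{i\text{ odd}}p_iB^{t-i}, &
\beta(Y)&=\sum_{i\text{ odd}}f_B(p_i)B^{t-i-1}.
\end{align*}
Suppose two possible values of $X$ first differ in the digit $p_i$. Then they differ by at least $B^{t-i}/2$, whereas their images under $\alpha$ differ by at most $2NB^{t-i-1}=B^{t-i}/8$. Thus $4\alpha$ is 1-Lipschitz on the possible values of $X$, and likewise $4\beta$ on those of $Y$. The function $\omega$ is also 1-Lipschitz: two values of $X$ either differ only in $p_t$ or are at least $B^2/2$ apart.

On argument $j$, take $p_0=j$ and let $p_1,\ldots,p_t$ be the successive pointers. Then $Y=\alpha(X)$, $X=jB^t+\beta(Y)$ and $\omega(X)=F_t(j)$.

The vertices are $a^\pm$, $b^\pm$ and $o^\pm$. The input arcs bring $4B^tj$ to $a^+$ and $4B^t(N-j)$ to $a^-$. The output arcs take $\omega(X)$ from $o^+$ and $N-\omega(X)$ from $o^-$. The other flows, from row to column, are
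\[
\begin{array}{c|c@{\quad}c@{\quad}c@{\quad}c}
 & b^+ & b^- & o^+ & o^-\\ \hline
a^+ & X+2\alpha & X+Z-2\alpha & X+\omega & X+Z-\omega\\
a^- & Z-X & Z-X & Z-X & Z-X
\end{array}
\]
and
\[
\begin{array}{c|c@{\quad}c}
 & a^+ & a^-\\ \hline
b^+ & Y+4\beta & Y+Z-4\beta\\
b^- & Z-Y & Z-Y
\end{array}
\]
All these values lie between 0 and $2Z$. The net inflows at $a^+$, $a^-$, $b^+$, $b^-$, $o^+$ and $o^-$ are, respectively,
\[
-Z,\qquad 4B^tN-2Z,\qquad 0,\qquad 0,\qquad Z,\qquad 2Z-N.
\]
By the Lipschitz bounds, the row of $a^+$ is nondecreasing as $X$ ranges over all its possible values. This chain depends only on $f_A$, so Alice can build the list of $a^+$. Bob builds that of $b^+$ in the same way. The other four lists can be fixed in advance. \qed
\end{proof}

\section{The W-Streams model}\label{sec:ws}

To use these networks we must present them as valid transforms, with Alice's lists before Bob's on the tape. Since we want a nearly tight bound, we must also waste few contexts.

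\begin{lemma}\label{lem:embed}
There is a constant $C_0$ with the following property. Fix a directed multigraph with $A$ arcs, no isolated vertices, a start vertex, two sinks and an owner for each vertex. Suppose $C_0Ak^2\le\sigma^k$ and $C_0kA^3S\le n$. To every choice of lists with at most $S$ cards per arc whose walk ends at a sink, we can assign a string $s$ of length $n$ so that:
\begin{enumerate}
\item $\ST=T_AT_B$, where $T_A$ depends only on Alice's lists and $T_B$ only on Bob's;
\item the characters of $s$ at $k$ fixed positions determine which sink is reached.
\end{enumerate}
\end{lemma}

\begin{proof}
We first make the walk use every card. Pad the lists at their ends to exactly $S$ cards per arc, which does not change the walk. Give each sink a loop with $\Lambda$ cards, where $\Lambda$ is chosen below. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ now count the cards entering and leaving $v$. Add a new start vertex $z$, owned by Alice. For each old vertex $v$, append to its list $\mathrm{in}(v)+1$ cards leading to $z$, and give $z$ exactly $\mathrm{out}(v)+1$ cards leading to $v$. Put a card for the old start vertex first in $z$'s list.

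The full lists are balanced with end $z$, and the last card of every old vertex leads to $z$. By Lemma~\ref{lem:walk}(b), the new walk uses every card and ends at $z$. It reaches the correct sink within $AS+1$ steps and then takes the loop $\Lambda$ times. The number of cards on each arc is independent of the original lists.

Next we reduce the degrees. Replace each vertex by a binary in-tree with a leaf for each entering arc, a binary out-tree with a leaf for each leaving arc, and an edge from the first root to the second. The nodes inherit the vertex's owner. Each arc becomes an edge between two leaves. The resulting graph $H$ has $O(A)$ nodes and edges, no loops, and in-degrees and out-degrees at most 2.

Each step of the walk becomes a path in $H$, between roots of out-trees, with at most $D=O(A)$ edges. Set $\Lambda=D(AS+1)$. After exactly $\Lambda$ edges, the walk in $H$ is at a node belonging to the correct sink. Its total length is $O(A^3S)$.

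We now choose a word $\kappa(v)$ of length $k$ for each node of $H$, and a word $\pi(e)$ of length $k$ for each edge. The last character of $\kappa(v)$ is 0 if Alice owns $v$ and 1 otherwise. Fix the first characters of the words $\pi(e)$ so that edges with the same tail differ, and the last characters so that edges with the same head differ. Choose all remaining characters independently and uniformly.

A \emph{window} is an interval of $k$ positions in $\kappa(u)\pi(e)\kappa(v)$, for an edge $e$ from $u$ to $v$. We count each $\kappa(v)$ as a single window, however many edges meet $v$. There are $O(Ak)$ windows. Each meets at most one node word and at most one edge word, and each word meets $O(k)$ windows.

We claim that two different windows spell the same string with probability at most $\sigma^{6-k}$. Suppose first that they share a position and have it at the same offset. Then they cover the same part of a node word and extend into different edge words on the same side of it, so they differ by construction.

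Otherwise, all shared positions have their offsets shifted by one nonzero amount. This is clear if the windows meet at most one common word. If they meet both $\kappa(v)$ and $\pi(e)$, then they lie in the same concatenation of these two words, because $e$ is not a loop. The $k$ equations stating that the windows agree therefore form disjoint paths on the positions. They would hold with probability $\sigma^{-k}$ if all characters were random. Conditioning on at most six fixed characters proves the claim.

Each such event involves at most four words, so it is mutually independent of all but $O(Ak^2)$ others. For large enough $C_0$, the Local Lemma gives a choice in which all windows spell different strings. Fix this choice, which does not depend on the lists.

If the walk in $H$ is $v_0,e_1,v_1,\ldots,v_0$, let $s$ be
\[
\kappa(v_0)\,\pi(e_1)\,\kappa(v_1)\cdots\kappa(v_0),
\]
followed by enough 0s to reach length $n$. The word $\kappa(v_\Lambda)$ occupies fixed positions and identifies the sink, which proves the second assertion.

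For the first, note that the initial $k$ characters, the padding and the final $\#$ are fixed, as are their contexts. The initial characters have contexts of their own, and the others come last in their intervals of \ST. Every remaining character follows a window. If that window is $\kappa(v)$ for a node $v$ of out-degree 2, then $v$ lies in the out-tree of some vertex, and the sequence of characters following the window is determined by that vertex's list. Any other window is followed, within this part of $s$, by a fixed character a fixed number of times. Contexts are sorted by their most recent character first, so we may cut \ST\ after the contexts beginning with $\#$ or 0. \qed
\end{proof}

\begin{lemma}\label{lem:reduce}
There is a constant $C$ with the following property. Suppose $F_R$ has a module with at most $A$ arcs and capacity $S$, where $A\ge d^2$ and $S\ge N$. If $M\ge\log n$ and
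\begin{equation}\label{eq:cond}
CAk^2\le\sigma^k,\qquad CkA^5\rho S\le n,\qquad CR^3k^2M\le N,
\end{equation}
then every randomized W-Streams algorithm that decodes a character with $M$ bits of memory needs at least $R/2$ passes.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:reset} to the trivial module for $\chi$, and put the result in series after the given module. We obtain a module with $O(A)$ arcs and capacity $O(d\rho S)$. On argument 0, its $d$th output arc carries the bit $\chi(F_R(0))$.

Add a start vertex $o$ and two sinks, \emph{yes} and \emph{no}. Direct the $d$th output arc to \emph{yes} and the other output arcs to $o$. If $b_v>0$, prepend to $v$'s list $b_v$ cards leading to $o$. Make $o$ the tail of the input arcs and give it to the player who knows $I$. Its list has $I(0)_e$ cards for each input arc $e$, then $-b_v$ cards for each $v$ with $b_v<0$, and finally one card leading to \emph{no}.

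At each module vertex, select the prepended cards and the prefix given by $g^0$. At $o$, select the whole list if the bit is 0, and all but the final card if it is 1. Equally many selected cards enter and leave each module vertex, and exactly one selected card enters a sink. The balance equation at $o$ follows by summing the others. By Lemma~\ref{lem:walk}(a), the walk ends at \emph{yes} if the bit is 1 and at \emph{no} otherwise.

This network has $O(A)$ arcs and $O(Ad\rho S)=O(A^2\rho S)$ cards per arc. By the first two conditions in~(\ref{eq:cond}), Lemma~\ref{lem:embed} applies. Alice can thus construct $T_A$ and Bob can construct $T_B$.

They simulate a pass by running the algorithm over their parts in turn and passing its memory back and forth. Each keeps whatever was written during his or her turn as the part for the next pass. They run the algorithm in parallel for all $k$ positions from Lemma~\ref{lem:embed}, with $O(k)$ independent repetitions for each, and take majorities. A $p$-pass algorithm therefore yields a protocol for $\chi(F_R(0))$ with error at most $1/3$ and $2p$ messages of $O(k^2M)$ bits each.

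If $2p\le R-2$, the protocol sends $O(Rk^2M)$ bits. Since $\log N\le\log n\le M$, this contradicts~(\ref{eq:nw}) and the third condition in~(\ref{eq:cond}). \qed
\end{proof}

We can now prove the main theorem. Like the next one, it also applies to the weaker Multipass model.

\begin{theorem}\label{thm:lower}
There are constants $k_0$ and $\epsilon>0$ such that, if $k_0\le k\le\log n$ and $M\ge\max(\sigma^k,\log n)$, then in the W-Streams model with $M$ bits of memory, decoding a character takes
\[
\Omega\left(\lambda\cdot\min\{\sigma^k/k^2,\ 2^{\epsilon\lambda}\}\right)
\]
passes in the worst case, even with randomization.
\end{theorem}

\begin{proof}
We may assume $\epsilon\lambda\ge1$, since otherwise the bound is constant. Take $d=1$, $\rho=N=M^{10}$ and $t=2\lceil\epsilon\lambda\rceil$. Let $G_0$ be the module of Lemma~\ref{lem:base}. Obtain $G_{i+1}$ by making $G_i$ light with Lemma~\ref{lem:reset} and putting two copies of the result in series. Then $G_\ell$ is a module for $F_R$ with $R=t2^\ell$. It has $A=\Theta(2^\ell)$ arcs and capacity
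\[
S=8(16N)^{t+1}(4AN^2)^\ell.
\]

Choose the largest $\ell\le\epsilon\lambda$ for which $CAk^2\le\sigma^k$. If $k_0$ is large enough, $\ell=0$ qualifies. This gives the first condition in~(\ref{eq:cond}), and $2^\ell=\Omega(\min\{\sigma^k/k^2,2^{\epsilon\lambda}\})$.

Since $A,k\le M$, we have
\[
CkA^5\rho S=M^{O(t+\ell)}=M^{O(\epsilon\lambda)}=n^{O(\epsilon)},
\]
so the second condition holds for small enough $\epsilon$. Finally $R\le\sigma^k\log n\le M^2$, so $CR^3k^2M\le CM^9\le N$. By Lemma~\ref{lem:reduce}, at least $t2^{\ell-1}$ passes are needed. \qed
\end{proof}

With $n^c$ bits of memory, the tables must have more than $n^c$ entries, so we can nest Lemma~\ref{lem:reset} only a constant number of times. We compensate by splitting each pointer into many small digits, which makes long series affordable.

\begin{theorem}\label{thm:large}
Fix an integer $\ell\ge1$ and a constant $0<c<1/\ell$, and let $k\le\log n$. In the W-Streams model with $O(n^c)$ bits of memory, decoding a character takes
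\[
\Omega\left(\min\left\{(\sigma^k/k^2)^{\ell/(\ell+2)},\ (\log n/\log\log n)^\ell\right\}\right)
\]
passes in the worst case, even with randomization.
\end{theorem}

\begin{proof}
Choose a constant $\gamma>c$ and a positive integer $a$ with $\gamma\ell(1+2/a)<1$. For a sufficiently small constant $\epsilon>0$, let $r$ be the largest even integer not exceeding
\[
\epsilon\cdot\min\left\{(\sigma^k/k^2)^{1/(\ell+2)},\ \log n/\log\log n\right\}.
\]
If $r=0$, the claimed bound is constant. Otherwise put $d=ar$ and $\rho=\lfloor n^{\gamma/d}\rfloor$. For small $\epsilon$ we have $n^{\gamma/d}\ge\log^2n$, so $\rho\ge2d$. Consequently $N\le n^\gamma\le N(1+1/\rho)^d\le2N$.

Make the trivial modules for $f_A$ and $f_B$ light, and let $G_1$ consist of $r$ of these alternating in series. Obtain $G_{i+1}$ by making $G_i$ light and putting $r$ copies in series. Then $G_\ell$ is a module for $F_R$ with $R=r^\ell$. It has $A=O(d^2r^\ell)=O(r^{\ell+2})$ arcs, so the first condition in~(\ref{eq:cond}) holds for small $\epsilon$.

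Its capacity is $S=\rho\,(2AN(2d\rho)^{r-1})^\ell$. Since $2d\rho\le\rho^2$ and $\rho^r=N^{1/a}$,
\[
\rho S\le(2AN)^\ell\rho^{2r\ell}\le(2A)^\ell n^{\gamma\ell(1+2/a)}.
\]
The quantities $A$, $R$ and $k$ are polylogarithmic in $n$. The second condition therefore follows from the choice of $a$, and the third from $\gamma>c$. Lemma~\ref{lem:reduce} gives $r^\ell/2$ passes. \qed
\end{proof}

\begin{corollary}\label{cor:tight}
There is a constant $\delta>0$ such that the following hold for decoding a character in the Multipass and W-Streams models, when $k_0\le k\le\log n$.
\begin{enumerate}
\item If $(\sigma^k\log n)^3\le M\le n^{\delta/k}$, then $O(\sigma^k\lambda)$ passes suffice and $\Omega(\sigma^k\lambda/k^2)$ are necessary.
\item If $k=O(\log\log n)$, then polylogarithmic memory and passes suffice. If $k=\omega(\log\log n)$, then polylogarithmically many passes do not suffice even with $n^{o(1)}$ bits of memory.
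\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds come from Theorem~\ref{thm:upper}. For the first lower bound, take $\delta=\epsilon/\log\sigma$ with $\epsilon$ as in Theorem~\ref{thm:lower}, so that $2^{\epsilon\lambda}\ge\sigma^k$. For the second, Theorem~\ref{thm:large} gives $\Omega((\log n/\log\log n)^\ell)$ passes for every fixed $\ell$. \qed
\end{proof}

\section{The StreamSort and Read-Write models}\label{sec:sort}

Sorting lets us answer all the rank queries of many computations at once, in the usual way~\cite{ADRR04}. We can then recover the whole string in about as many passes as Theorem~\ref{thm:upper} uses for one character.

\begin{theorem}\label{thm:sort}
Suppose $(\sigma^k\log n)^3\le M\le n$. In the StreamSort model with $M$ bits of memory, we can invert \ST\ in $O(\sigma^k\lambda+\log\log n)$ passes. For the same values of $k$, in the StreamSort or Read-Write model with $O(\log n)$ bits of memory, we can invert it in $(\sigma^k\log n)^{O(1)}$ passes. The tapes hold $O(n\log n)$ bits.
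\end{theorem}

\begin{proof}
Let $K=\lfloor M^{1/4}\rfloor$ and $b=m^2(K+\lceil\log n\rceil)$. Spend $O(\log\log n)$ passes enlarging each character to a record of $\Theta(\log n)$ bits that includes its position. For each time $0,b,2b,\ldots$ up to $n$, create on the tape a workspace of $O(b\log n)$ bits that runs the algorithm of Lemma~\ref{lem:rank}. The workspaces occupy $O(n\log n)$ bits altogether, and each fits in memory.

One pass advances every workspace to its next round of queries. We tag the queries with their origins, sort them by position among the characters, answer them in a scan, and sort them back. Each round thus costs $O(1)$ passes.

We now know the state and the current vertex at every multiple of $b$. For each such time and each context, write a marker at the place where that state cuts the context's list. Sort the markers among the characters, ordering coincident markers by context and then by time. The most recent marker before a character gives its context and the stretch of $b$ steps in which it is used. Label the characters accordingly and sort them by stretch, breaking ties by position. Each stretch is a network with at most $b$ cards and a known start vertex, so we can follow its walk in memory. Concatenating the results gives $s$, followed by $\#$.

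With $O(\log n)$ bits of memory, take $K=8$ instead. Every computation that we performed in memory can be carried out by a one-tape Turing machine in $O(b\log n)$ space and $(\sigma^k\log n)^{O(1)}$ time. Store these machines' tapes and head positions in the workspaces. A single pass advances all of them by one step. In the Read-Write model, replace each sort by a merge sort with $O(\log n)$ passes. \qed
\end{proof}

For $k=O(\log\log n)$, this gives the inversion asked for in~\cite{Bou07}. It does not give polylogarithmically many passes for $k=\Theta(\log n)$, and our lower bounds do not extend to these two models. On a single tape, we do not know whether the factor $k^2$ in Corollary~\ref{cor:tight} can be removed, or whether the exponent $\ell/(\ell+2)$ in Theorem~\ref{thm:large} is the best possible.

\end{document}
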